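# Selecting Rank-One Atoms on a Random Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of higher order matching pursuit approximates the spectral norm of a gradient tensor. For tensors of order $N$ and side $n$, the standard methods lose a factor of about $n^{(N-2)/2}$. In tensor completion the gradient vanishes off a random set of entries, although its values depend on that set in an uncontrolled way. We ask how much easier this makes the selection step. We reduce the step to a coarse version of the dense problem, up to logarithms and one explicit term, and we give a reduction in the other direction. The explicit term is unavoidable under a noisy XOR assumption. The standard factor thereby improves polynomially at every polynomially small sampling rate. It becomes polylogarithmic for at most $n^{N/2}$ samples, and this exponent is sharp under the randomized exponential time hypothesis. For $N=3$ and $n^{3/2}\le M\le n^2$ samples the factor is $\widetilde O(M^{1/2}n^{-3/4})$, whose exponent is optimal under the XOR assumption. The main tool is a dense model theorem for random sets that holds in every norm.

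## I. Introduction

Greedy methods complete a partially observed tensor by adding one rank-one tensor, or atom, at a time. Yang, Mehrkanoon and Suykens [1] introduced higher order matching pursuit (HoMP) for this purpose, extending rank-one matrix pursuit [2]. Its selection step asks for an atom whose inner product with the gradient is at least $\beta$ times the largest possible. Exact selection is NP-hard [3], so the attainable ratio $\beta$ is a basic parameter of the method. We call $1/\beta$ the *factor*.

The subroutine of [1] has factor $n^{3N/4-2}$ for even $N\ge4$, when its singular vectors are computed exactly. The best published exponent that we know for arbitrary tensors is $(N-2)/2$ [4], [5], [6]. These bounds ignore the missing entries. Much sharper estimates exist for sparse tensors with independent entries, but they do not cover the gradients of HoMP, since after one iteration each residual depends on the whole sample.

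This paper therefore asks: **what factor can be guaranteed when the support is random and the values are chosen after the support is seen?**

Let each entry be observed with probability $p$, and put
$$
\mu=pn^{N/2},\quad \nu=\max\{1,\sqrt{pn}\},\quad
\Delta=\max\{1,\mu/\nu\},\quad \eta=\max\{1,\sqrt\mu/\nu\}. \tag{1}
$$
The answer is essentially $\max\{\eta,\Gamma\}$. Here $\Gamma$ is the best factor for dense tensors when values below $1/\Delta$ times the Frobenius norm are granted for free. We make three contributions.

1. We prove that every signal on a random set is the sum of a signal of small Euclidean norm and an error comparable to a random re-signing of the original. The error may be measured in any prescribed norm (Theorem 1).
2. We turn any coarse dense method of factor $\Gamma$ into a selection method of factor $\widetilde O(\Gamma+\eta)$ (Theorem 2). This gives the unconditional factor $\widetilde O(\Delta^{(N-2)/(N-1)})$.
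3. We show that the term $\Gamma$ is necessary unconditionally (Theorem 3), and that $\eta$ is necessary under a noisy XOR assumption (Theorem 4).

Sect. II formulates the two problems. Sect. III presents the method and related work, and Sect. IV analyzes it. Sect. V compares the resulting exponents, and Sect. VI concludes.

### A. Preliminaries

*1) Tensors.* Fix $N\ge3$ and let $n$ be large. Write $\mathbb T=(\mathbb R^n)^{\otimes N}$ and $L=\ln n$. Constants $C$ depend only on $N$, and $\widetilde O$ hides powers of $L$. An *atom* is an outer product of $N$ unit vectors. The spectral norm $\|\mathcal A\|_2$ is the maximum of $\langle\mathcal A,\mathcal S\rangle$ over atoms, and $\|\cdot\|_*$ is the dual, or nuclear, norm. The mode-$j$ unfolding is $\mathbf A_{(j)}$.

Let $\phi(\mathcal A)$ be the largest Euclidean norm of a fiber of $\mathcal A$ in any mode. Normalizing that fiber, and taking coordinate vectors in the other modes, gives the *fiber atom*. Its inner product with $\mathcal A$ is $\phi(\mathcal A)$.

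*2) Probabilistic tools.* Below, $\varepsilon$ and $\varepsilon'$ are arrays of independent uniform signs, and $\circ$ is the entrywise product.

- **(F1)** If $Z$ is a sum of independent $[0,1]$-valued variables, then $\Pr(Z\ge2\mathbb EZ+t)\le e^{-t}$. This follows from $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$.
- **(F2)** Contraction [7]: if the real functions $\psi_j$ are $\lambda$-Lipschitz and $Y$ ranges over a bounded set, then $\mathbb E\sup_Y\sum_j\varepsilon_j\psi_j(Y_j)\le\lambda\,\mathbb E\sup_Y\sum_j\varepsilon_jY_j$.
- **(F3)** Matrix Khintchine [8, Ch. 4]: for $d_1\times d_2$ matrices, $\mathbb E\|\sum_j\varepsilon_j\mathbf X_j\|_2\le\sqrt{2\ln(d_1+d_2)}\,v$. Here $v$ is the larger of the spectral norms of the horizontal and vertical concatenations of the $\mathbf X_j$.
- **(F4)** Decoupling [9, Ch. 8]: if all $\mathbf X_{jj}=0$, then $\mathbb E\|\sum_{j,k}\varepsilon_j\varepsilon_k\mathbf X_{jk}\|_2\le4\,\mathbb E\|\sum_{j,k}\varepsilon_j\varepsilon'_k\mathbf X_{jk}\|_2$.
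- **(F5)** [10, Cor. 1.6]: let $\mathcal Z\in\mathbb T$ have independent centered entries bounded by $b$, whose variances sum to at most $v^2$ on each fiber. Then $\mathbb E\|\mathcal Z\|_2\le C(v+L^2b)$.
- **(F6)** Hypercontractivity [11, Ch. 9]: a polynomial $f$ of degree $N$ in independent signs satisfies $\|f\|_{L^q}\le q^{N/2}\|f\|_{L^2}$ for $q\ge2$.

## II. Problem Formulation

### A. Selection on a sampling pattern

Let $\Omega\subseteq[n]^N$ contain each index independently with a known probability $p=p(n)>0$. The completion cost of [1] is
$$F(\mathcal W)=\sum_{\omega\in\Omega}\ell(\mathcal W_\omega-\mathcal B_\omega).$$
Its gradient is supported on $\Omega$ for every differentiable loss, every data tensor and every iterate.

We say that a polynomial-time method has *factor $\Gamma$ at rate $p$* if, with probability $1-o(1)$ over $\Omega$, it returns for **every** $\mathcal A$ supported on $\Omega$ an atom with
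$$\|\mathcal A\|_2\le\Gamma\,\langle\mathcal A,\mathcal S\rangle .$$
On a single event, such a method meets the selection condition of HoMP with $\beta=1/\Gamma$ at all iterations, for all losses and all data.

### B. Coarse selection for dense tensors

A polynomial-time method has *coarse factor $\Gamma$ at resolution $\Delta$* if, for every $\mathcal T\in\mathbb T$, it returns an atom with $\langle\mathcal T,\mathcal S\rangle\ge0$ and
$$
\|\mathcal T\|_2\le\Gamma\big(\langle\mathcal T,\mathcal S\rangle+\|\mathcal T\|_F/\Delta\big). \tag{2}
$$

In both definitions a randomized method need only succeed with probability $1/2$ on each input. Keeping the best of $n$ runs makes the failure probability exponentially small.

## III. Selection through Dense Models

We first define a computable upper bound on the spectral norm. Let $h=\lfloor N/2\rfloor$ and write indices as $(i,a,b)$ with $a,b\in[n]^h$. The index $i$ ranges over $[n]$ if $N$ is odd, and takes a single value if $N$ is even. Fixing $i$ gives an $n^h\times n^h$ matrix, which we call a *slice*.

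For even $N$, let $\|\mathcal X\|_{\rm rel}$ be the spectral norm of the only slice. For odd $N$, let
$$
\|\mathcal X\|_{\rm rel}^2=\max_{\mathbf Q}\sum_{i,a,b,c,d}\mathcal X_{iab}\mathcal X_{icd}\,\mathbf Q_{(a,b),(c,d)}. \tag{3}
$$
The maximum is over $\mathbf Q\succeq0$ with $\operatorname{tr}\mathbf Q\le1$ and $\|\widetilde{\mathbf Q}\|_*\le1$, where $\widetilde{\mathbf Q}_{(a,c),(b,d)}=\mathbf Q_{(a,b),(c,d)}$.

This is a semidefinite program, and $\|\cdot\|_{\rm rel}$ is a maximum of seminorms. The matrix $(\mathbf y\otimes\mathbf z)(\mathbf y\otimes\mathbf z)^\top$ is feasible for all unit $\mathbf y,\mathbf z$. Hence, for both parities,
$$\|\mathcal X\|_2\le\|\mathcal X\|_{\rm rel}\le\|\mathcal X\|_F .$$

> **Algorithm 1: selection on a random pattern**
>
> **Input:** a nonzero $\mathcal A$ supported on $\Omega$, and a coarse method at resolution $\Delta$.
>
> Set $\tau=C_0L^5\phi(\mathcal A)$, with $C_0=C_0(N)$ sufficiently large. For $t=0,1,\dots$:
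>
> 1. Let $\mathcal D^{(t)}$ minimize $\|\mathcal D\|_F$ subject to $\|\mathcal A-\mathcal D\|_{\rm rel}\le\eta\tau$ and $\langle\mathcal D-\mathcal A,\mathcal S^{(j)}\rangle\le\tau$ for all $j<t$.
> 2. Apply the coarse method to $\mathcal D^{(t)}$ to obtain $\mathcal S^{(t)}$.
> 3. If $\langle\mathcal D^{(t)}-\mathcal A,\mathcal S^{(t)}\rangle\le2\tau$, return the better of $\mathcal S^{(t)}$ and the fiber atom of $\mathcal A$.

Step 1 replaces the sparse input by a dense model of small Frobenius norm. An atom that is good for the model may be bad for the input. When this happens, the atom becomes a new constraint and the model is corrected.

### A. Related work

The factor $n^{(N-2)/2}$ is due to He, Li and Zhang [4], and So [5] improved it by logarithms. Bhattiprolu et al. [6] give trade-offs with running time, and the factor $O(\sqrt M)$ for $M$ nonzero coefficients in arbitrary positions. Hopkins and Tiegel [12] obtain polynomial improvements for the special case of $2\to q$ norms. The norm estimates of [10], [13], [14] concern random tensors whose values are not chosen adaptively.

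The relaxation (3) follows the Cauchy–Schwarz argument of Coja-Oghlan, Goerdt and Lanka [15], which Barak and Moitra [16] brought to tensor completion. We analyze it by iterating the Khintchine inequality, as in Haagerup and Pisier [17].

Dense models originate in the work of Green and Tao. Their construction by duality or iterative correction appears in [18], [19], and Conlon and Gowers [20] treat random sets. Algorithmic decompositions of sparse pseudorandom instances in cut-type norms appear in [21], [22].

Our union bound over small fingerprints is borrowed from the container method [23]. Nenadov [24] also uses fingerprints to obtain dense models. The resulting counting inequality is close in spirit to the optimistic rates of [25]. What Theorem 1 adds is a statement for arbitrary weights and norms, with an absolute constant in the Euclidean term and an error controlled by the signal's own Rademacher average.

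### B. Computing the coarse step

Any method for arbitrary tensors gives a coarse method. The idea of compressing to a dimension determined by the Frobenius norm goes back to [26].

> **Subroutine 1.** For each $k\le n$, restrict every mode $j$ of $\mathcal T$ to the span of the $k$ leading left singular vectors of $\mathbf T_{(j)}$. Apply the given method to the resulting tensor of side $k$. Return the best atom found.

**Proposition 1.** *If the given method has factor $O(k^c)$ on all order-$N$ tensors of side $k$, then Subroutine 1 has coarse factor $O(\Delta^{2c/(1+2c)})$.*

*Proof.* Scale so that $\|\mathcal T\|_F=1$, and let $\sigma=\|\mathcal T\|_2$. The $(k+1)$-st singular value of each unfolding is at most $k^{-1/2}$. By telescoping over the modes, the projections change $\mathcal T$ by at most $Nk^{-1/2}$ in spectral norm.

For $k=\min\{n,\lceil4N^2/\sigma^2\rceil\}$, the restricted tensor therefore has norm at least $\sigma/2$. The value $v$ found is at least a constant times $\sigma^{1+2c}$, so
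$$\frac{\sigma}{v+1/\Delta}=O\big(\min\{\sigma^{-2c},\sigma\Delta\}\big)=O\big(\Delta^{2c/(1+2c)}\big).\qquad\blacksquare$$

## IV. Approximation Ratio Analysis

Subsection A proves the guarantee for Algorithm 1. Subsection B shows that both of its terms are needed.

### A. Upper bounds

We begin with a result that involves no tensor structure.

**Theorem 1 (Dense models in an arbitrary norm).** *Let $I$ be a set of size $m\ge8$, and let $\Lambda=\ln m$. Fix a norm $\|\cdot\|$ on $\mathbb R^I$ in which every coordinate vector has norm $1$, and put $R(A)=\mathbb E\|\varepsilon\circ A\|$. Let $\Omega$ contain each element of $I$ independently with probability $p$. With probability at least $1-1/m$, for every $A$ supported on $\Omega$ there is $D\in\mathbb R^I$ with*
$$\|D\|_F\le8\sqrt p\,\|A\|_F,\qquad\|A-D\|\le30\Lambda^3R(A).$$

*Proof.* Let $\mathbb B\subseteq[-1,1]^I$ be the unit ball of the dual norm. The function $R$ is convex and even in each coordinate, so it is nondecreasing in each $|A_\omega|$. In particular, $R(A)\ge\|A\|_\infty$.

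*Step 1: the event.* Let $G=\{2^{-j}:1\le j\le\lceil\log_2m\rceil\}$. Consider the pairs $(V,\gamma)$, with $V\subseteq I$ and $\gamma\in G$, for which some $Y\in\mathbb B$ has $|Y_\omega|\ge\gamma$ on $V$. For each pair, fix such a $Y=Y^{V,\gamma}$ minimizing the size of
$$\Pi(V,\gamma)=\{\omega\in I:|Y_\omega|>\gamma/2\}.$$
These sets do not depend on $\Omega$. By (F1), the inequalities
$$|\Omega\cap\Pi(V,\gamma)|\le2p|\Pi(V,\gamma)|+(|V|+3)\Lambda \tag{4}$$
all hold, except with probability at most
$$|G|\sum_s\binom ms m^{-s-3}\le e|G|m^{-3}\le1/m.$$
Fix an $\Omega$ satisfying (4).

*Step 2: counting large entries.* Fix $X\in\mathbb B$ and let $t(x)=|\{\omega\in I:|X_\omega|>x\}|$. We claim that if $\gamma\in G$, $U\subseteq\Omega$ and $|X_\omega|\ge\gamma$ on $U$, then
$$|U|\le4p\,t(\gamma/2)+14\Lambda R(\mathbf 1_U)/\gamma. \tag{5}$$

Assume $U\ne\emptyset$. Form $V\subseteq U$ with independent indicators $\delta_\omega$ of mean $q=1/(2\Lambda)$. Let
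$$\psi(y)=\min\{1,\max\{0,2-2|y|/\gamma\}\},\qquad
Z=\sup_{Y\in\mathbb B}\sum_{\omega\in U}(q-\delta_\omega)\psi(Y_\omega).$$
The function $\psi$ is $(2/\gamma)$-Lipschitz. With an independent copy $\delta'$, Jensen's inequality, symmetry and (F2) give
$$\mathbb EZ\le\mathbb E\sup_{Y\in\mathbb B}\sum_{\omega\in U}\varepsilon_\omega(\delta'_\omega-\delta_\omega)\psi(Y_\omega)\le\frac2\gamma R(\mathbf 1_U).$$

For every outcome $V$, the vector $X$ is a candidate for $Y^{V,\gamma}$. Hence $|\Pi(V,\gamma)|\le t(\gamma/2)$. Also, $\psi(Y^{V,\gamma}_\omega)$ equals $0$ on $V$ and $1$ off $\Pi(V,\gamma)$, so $Z\ge q|U\setminus\Pi(V,\gamma)|$. Together with (4), this gives
$$|U|\le2p\,t(\gamma/2)+(|V|+3)\Lambda+Z/q.$$
Take expectations and use $\Lambda\,\mathbb E|V|=|U|/2$ to obtain
$$|U|\le4p\,t(\gamma/2)+6\Lambda+8\Lambda R(\mathbf 1_U)/\gamma.$$
Since $R(\mathbf 1_U)\ge1\ge\gamma$, this proves (5).

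*Step 3: integrating over levels.* Let $A\neq0$ be supported on $\Omega$, scaled so that $\|A\|_\infty=1$. Put
$$s(a)=|\{\omega:|A_\omega|>a\}|,\qquad U(a,x)=\{\omega:|A_\omega|>a,\ |X_\omega|>x\}.$$
Then
$$\langle A,X\rangle\le\int_0^1\!\!\int_0^1|U(a,x)|\,da\,dx.$$
The region where $\min\{a,x\}<1/m$ contributes at most $2\le2R(A)$.

For $a,x\in[1/m,1)$, choose $\gamma\in G$ with $\gamma\le x<2\gamma$. Monotonicity gives $R(\mathbf 1_{U(a,x)})\le R(A)/a$. By (5) and the trivial bound $|U(a,x)|\le s(a)$,
$$|U(a,x)|\le\min\{s(a),4p\,t(x/4)\}+\frac{28\Lambda R(A)}{ax}.$$
The last term integrates to $28\Lambda^3R(A)$ over this square.

For the first term, let $f(u)$ and $g(u)$ be the lengths of the sets $\{a>0:s(a)>u\}$ and $\{x>0:4p\,t(x/4)>u\}$. Then $f$ is the decreasing rearrangement of $|A|$. Likewise, $g(u)$ is four times the decreasing rearrangement of $|X|$, evaluated at $u/(4p)$. Thus $\int f^2=\|A\|_F^2$ and $\int g^2=64p\|X\|_F^2$. By Fubini and Cauchy–Schwarz,
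$$\int_0^\infty\!\!\int_0^\infty\min\{s(a),4p\,t(x/4)\}\,da\,dx=\int_0^\infty fg\le8\sqrt p\,\|A\|_F\|X\|_F.$$

Adding the three contributions and using homogeneity, we get for all $X\in\mathbb R^I$
$$\langle A,X\rangle\le8\sqrt p\,\|A\|_F\|X\|_F+30\Lambda^3R(A)\|X\|_{\rm dual}.$$
The right side is the support function of the sum of a Euclidean ball and a $\|\cdot\|$-ball with the stated radii. That compact convex set therefore contains $A$. $\blacksquare$

Next we estimate the Rademacher average of the relaxed norm.

**Proposition 2.** *With probability $1-O(1/n)$, every $\mathcal A\in\mathbb T$ supported on $\Omega$ satisfies*
$$p\|\mathcal A\|_F^2\le3L\Delta^2\phi(\mathcal A)^2,\qquad
\mathbb E\|\varepsilon\circ\mathcal A\|_{\rm rel}\le CL^2\eta\,\phi(\mathcal A).$$

*Proof.* Scale so that $\phi(\mathcal A)=1$. All entries then have magnitude at most $1$. The events used below depend only on $\Omega$.

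By (F1), we may assume $|\Omega|\le2pn^N+L$. Then
$$p\|\mathcal A\|_F^2\le p\min\{|\Omega|,n^{N-1}\}\le\min\{2\mu^2+L,\ \mu^2/(pn)\}\le3L\Delta^2.$$

Put $\bar\mu=\max\{1,\mu\}$, so that $\eta^2=\min\{\bar\mu,n^{(N-2)/2}\}$. By (F1) and a union bound, we may assume that each row and each column of each slice contains at most
$$r=2pn^h+(N+2)L\le CL\bar\mu$$
elements of $\Omega$. A row or column consists of $n^{h-1}$ fibers, so its squared norm is at most
$$\min\{r,n^{h-1}\}\le CL\eta^2. \tag{6}$$
For even $N$, the claim follows from (6) and (F3).

Now let $N$ be odd. For fixed $a,c$, let $Z_i$ count the ordered pairs of *distinct* elements $(i,a,b),(i,c,d)$ of $\Omega$. The $Z_i$ are independent, and $\sum_i\mathbb EZ_i\le n(pn^h)^2=\mu^2$. On the preceding event, $Z_i\le r^2$. Applying (F1) to the variables $\min\{Z_i/r^2,1\}$, we may assume for all $a,c$ that
$$\sum_iZ_i\le2\mu^2+(N+2)Lr^2\le CL^3\bar\mu^2. \tag{7}$$
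We may assume the same with rows and columns exchanged.

For distinct $\omega=(i,a,b)$ and $\omega'=(i,c,d)$ in one slice, define
$$\mathbf X_{\omega\omega'}=\mathcal A_\omega\mathcal A_{\omega'}\,\mathbf e_{(a,c)}\mathbf e_{(b,d)}^\top.$$
Set $\mathbf X_{\omega\omega'}=0$ for all other pairs. In (3), the terms with $(a,b)=(c,d)$ sum to at most $\phi(\mathcal A)^2\operatorname{tr}\mathbf Q\le1$. The remaining terms form an inner product with $\widetilde{\mathbf Q}$. Hence
$$\|\varepsilon\circ\mathcal A\|_{\rm rel}^2\le1+\Big\|\sum_{\omega,\omega'}\varepsilon_\omega\varepsilon_{\omega'}\mathbf X_{\omega\omega'}\Big\|_2 .$$

Decouple by (F4), and apply (F3) in $\varepsilon$. The two concatenations are Rademacher series in $\varepsilon'$ of polynomial size. Bound their maximum by their sum and apply (F3) again. The expected norm is then at most $CL$ times the largest norm of four block matrices. These arise by using each of $\omega,\omega'$ as either a block-row or a block-column index.

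- *Both are block-column indices.* Each column has at most one nonzero entry, so the rows are orthogonal. By (6) and (7), the squared norm is
$$\max_{a,c}\sum_i\sum_{b,d:\,(a,b)\ne(c,d)}\mathcal A_{iab}^2\mathcal A_{icd}^2\le\min\{n^{N-2},CL^3\bar\mu^2\}\le CL^3\eta^4.$$
The case of two block-row indices is symmetric.
- *$\omega$ indexes block rows and $\omega'$ block columns.* The row and the column of a nonzero entry each determine $(i,b,c)$, so the matrix is block diagonal. Each block is $(\mathcal A_{iab}\mathcal A_{icd})_{a,d}$ with one entry set to zero. Its Frobenius norm is at most $CL\eta^2$ by (6). In the remaining case the blocks are indexed by $(i,a,d)$, with the same bound.

Thus $\mathbb E\|\varepsilon\circ\mathcal A\|_{\rm rel}^2\le CL^{5/2}\eta^2$, which suffices. $\blacksquare$

**Theorem 2 (From coarse selection to sampled selection).** *If the coarse method has factor $\Gamma$ at resolution $\Delta$, then Algorithm 1 has factor $CL^5(\Gamma+\eta)$ at rate $p$. With probability $1-O(1/n)$ over $\Omega$, it uses at most $\Delta^2+1$ rounds on every input.*

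*Proof.* Apply Theorem 1 to the norm
$$\|\mathcal X\|=\max\{\|\mathcal X\|_2,\ \|\mathcal X\|_{\rm rel}/\eta\}.$$
Coordinate tensors have norm $1$. The algorithm never evaluates this norm. By (F5) and Proposition 2, $R(\mathcal A)\le CL^2\phi(\mathcal A)$. For large $C_0$, every nonzero $\mathcal A$ supported on $\Omega$ therefore has a model $\mathcal D^*$ with
$$\|\mathcal D^*\|_F\le\Delta\tau,\qquad\|\mathcal A-\mathcal D^*\|_2\le\tau/2,\qquad\|\mathcal A-\mathcal D^*\|_{\rm rel}\le\eta\tau/2. \tag{8}$$
This model is feasible in every round, whichever atoms were found. Hence $\|\mathcal D^{(t)}\|_F\le\Delta\tau$.

Suppose that round $t$ does not stop. The new constraint gives $\langle\mathcal D^{(t)}-\mathcal D^{(t+1)},\mathcal S^{(t)}\rangle>\tau$. Since $\mathcal D^{(t)}$ is the point of least norm in a convex set containing $\mathcal D^{(t+1)}$,
$$\|\mathcal D^{(t+1)}\|_F^2\ge\|\mathcal D^{(t)}\|_F^2+\|\mathcal D^{(t+1)}-\mathcal D^{(t)}\|_F^2>\|\mathcal D^{(t)}\|_F^2+\tau^2.$$
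This can happen at most $\Delta^2$ times.

In the last round, (2) and the stopping test give
$$\|\mathcal A\|_2\le\|\mathcal D^{(t)}\|_2+\eta\tau\le\Gamma\big(\langle\mathcal A,\mathcal S^{(t)}\rangle+3\tau\big)+\eta\tau.$$
The returned value is at least both $\langle\mathcal A,\mathcal S^{(t)}\rangle$ and $\phi(\mathcal A)=\tau/(C_0L^5)$. The stated factor follows.

It remains to check the running time. By (8), each feasible set contains the Frobenius ball of radius $\tau/2$ about $\mathcal D^*$. Weak separation requires only a singular value computation or the program (3). The ellipsoid method [27] thus finds the minimizer in Step 1 to within $\tau/10$ in polynomial time. With this approximation, consecutive exact minimizers still differ by at least $0.9\tau$, so only the constants change. On an exceptional $\Omega$ we stop at the time bound and return the fiber atom. $\blacksquare$

**Corollary 1 (An explicit factor).** *There is a deterministic method with factor*
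$$O\big(L^5\Delta^{(N-2)/(N-1)}\big)$$
*at rate $p$. In particular, the factor is $O(L^5)$ when $pn^N\le n^{N/2}$. More generally, a factor $O(k^c)$ for arbitrary tensors of side $k$ yields the factor $O\big(L^5(\eta+\Delta^{2c/(1+2c)})\big)$.*

*Proof.* Combine Proposition 1 with Theorem 2. The deterministic method of [4] for multilinear forms has $c=(N-2)/2$. Finally, $\eta\le\Delta^{1/2}\le\Delta^{(N-2)/(N-1)}$. $\blacksquare$

Since the guarantee covers adaptively generated inputs, it can be used inside a greedy method. The next proof is the standard conditional gradient argument, see [28].

**Corollary 2 (Nuclear norm completion).** *Let $\Gamma$ be a factor from Corollary 1. With probability $1-o(1)$ over $\Omega$, for all data $\mathcal B_\Omega$, one can find in polynomial time an exact completion $\sum_j\alpha_j\mathcal S_j$ with*
$$\sum_j|\alpha_j|\le4\Gamma w,\qquad w=\min\{\|\mathcal W\|_*:\mathcal W_\Omega=\mathcal B_\Omega\}.$$

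*Proof.* Suppose $\rho\in[\Gamma w,2\Gamma w]$. Start from $\mathcal V_0=0$. Select $\mathcal S_{k+1}$ for $\mathcal V_k$, and set $\mathcal V_{k+1}=\mathcal V_k+(\mathcal B-\rho\mathcal S_{k+1})_\Omega$. We have $\|\mathcal B_\Omega\|_F\le\rho$ and
$$\langle\mathcal V_k,\mathcal B_\Omega\rangle\le w\|\mathcal V_k\|_2\le\rho\langle\mathcal V_k,\mathcal S_{k+1}\rangle.$$
By induction, $\|\mathcal V_k\|_F^2\le4k\rho^2$.

For $k=4|\Omega|$, the tensor $(\rho/k)\sum_{j\le k}\mathcal S_j$ has residual $\mathcal V_k/k$, whose entrywise $\ell_1$ norm is at most $\rho$. Correcting it with coordinate atoms gives total weight at most $2\rho$. Since $\|\mathcal B_\Omega\|_\infty\le w\le|\Omega|\|\mathcal B_\Omega\|_\infty$, we can try $O(L)$ values of $\rho$ and keep the lightest completion. $\blacksquare$

### B. Lower bounds

**Theorem 3 (From sampled selection to coarse selection).** *A method with factor $\Gamma$ at rate $p$ yields a randomized method with coarse factor $2L^{N/2+3}\Gamma$ at resolution $\Delta$.*

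*Proof.* If $\Delta=1$, any atom of nonnegative value will do. Assume $\Delta=\mu/\nu>1$, and let $\mathcal T\in\mathbb T$.

The discrete cosine matrix is orthogonal and has entries bounded by $\sqrt{2/n}$. In each mode of $\mathcal T$, multiply the coordinates by independent signs and then apply this matrix. Call the result $\widetilde{\mathcal T}$. This map preserves inner products and permutes the atoms.

Each entry of $\widetilde{\mathcal T}$ has degree $N$ in the signs, and second moment at most $(2/n)^N\|\mathcal T\|_F^2$. Use (F6) with $q=(N+1)L$, Markov's inequality and a union bound. With probability at least $1-1/n$, all entries are bounded by
$$b=C(L/n)^{N/2}\|\mathcal T\|_F.$$

Draw $\Omega$ and put $\mathcal A=p^{-1}\widetilde{\mathcal T}_\Omega$. Given the signs, the entries of $\mathcal A-\widetilde{\mathcal T}$ are independent and centered. They are bounded by $b/p$ and have variance at most $b^2/p$. By (F5), the error $e=\|\mathcal A-\widetilde{\mathcal T}\|_2$ has mean at most $CL^2b\nu/p$. With probability $1-o(1)$, therefore,
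$$e\le L^{N/2+3}\|\mathcal T\|_F/\Delta.$$

The atom $\mathcal S$ selected for $\mathcal A$ satisfies
$$\|\widetilde{\mathcal T}\|_2\le\Gamma\langle\mathcal A,\mathcal S\rangle+e\le\Gamma|\langle\widetilde{\mathcal T},\mathcal S\rangle|+2\Gamma e.$$
Undo the orthogonal maps and choose the sign of the atom. $\blacksquare$

**Corollary 3 (The threshold $n^{N/2}$).** *Assume the exponential time hypothesis for randomized algorithms. If $pn^N\ge n^{N/2+\delta}$ for a fixed $\delta>0$, then no method has a polylogarithmic factor at rate $p$.*

*Proof.* Here $\Delta\ge n^{\delta'}$ with $\delta'=\min\{\delta,1/2\}$. Embed a third-order tensor $\mathcal T$ of side $k\le n^{\delta'}$ into $\mathbb T$ by padding with zeros. Then $\|\mathcal T\|_F/\Delta\le\|\mathcal T\|_F/k\le\phi(\mathcal T)$. Theorem 3, together with the fiber atom, would approximate $\|\mathcal T\|_2$ within $(\ln k)^{O(1)}$ in time $k^{O(1)}$.

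For a matrix $\mathbf M$ with rows $\mathbf a_i$, the tensor $\sum_i\mathbf e_i\otimes\mathbf a_i\otimes\mathbf a_i$ has spectral norm $\|\mathbf M\|_{2\to4}^2$. By the reduction in [29, Thms. 2.5 and 9.4], the hypothesis excludes polynomial-time approximation of the $2\to4$ norm of a $k\times k$ matrix within $\exp((\ln k)^{1/4})$. $\blacksquare$

The term $\eta$ has a different source.

**Assumption 1 (Noisy XOR).** Consider tensors with independent $\pm1$ entries on $\Omega$ and zeros elsewhere. In the null model the signs are uniform. In the planted model, hidden vectors $\mathbf x_1,\dots,\mathbf x_N\in\{\pm1\}^n$ are first drawn uniformly, and the sign at $(i_1,\dots,i_N)$ has mean $\theta\prod_jx_{j,i_j}$, where $0<\theta\le1/2$. If $\theta^2pn^N\le n^{N/2-\delta}$ for a fixed $\delta>0$, then no randomized polynomial-time test distinguishes the models with error $o(1)$.

For constant $\theta$ this is the conjectured threshold for noisy XOR, see [16]. For $p=1$ it is the binary form of the conjectured threshold for tensor PCA [30]. We need the assumption between these cases, with polynomially small $\theta$.

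**Theorem 4 (Necessity of $\eta$).** *Under Assumption 1, for every fixed $\delta>0$, no method has factor $\eta n^{-\delta}$ at rate $p$.*

*Proof.* Suppose that one does. Factors are at least $1$, so $\eta=\sqrt\mu/\nu\ge n^\delta$. Take $\theta=\mu^{-1/2}n^{-\delta/2}$, which is covered by Assumption 1.

In the null model, (F5) and Markov's inequality give $\|\mathcal A\|_2\le L^3\nu$ with probability $1-o(1)$.

In the planted model, the inner product of $\mathcal A$ with the atom $n^{-N/2}\mathbf x_1\otimes\cdots\otimes\mathbf x_N$ has mean $\theta\mu\to\infty$ and variance at most $p$. With probability $1-o(1)$, the method therefore finds a value of at least
$$\frac{\theta\mu}{2\eta n^{-\delta}}=\tfrac12n^{\delta/2}\nu>L^3\nu.$$
Comparing the value found with $L^3\nu$ distinguishes the models. $\blacksquare$

**Remark 1.** The atom returned by Algorithm 1 has value at least $\phi(\mathcal A)\ge n^{-(N-1)/2}\|\mathcal A\|_F$. The linear convergence results of [1] for completion thus remain valid with this selection step. Our improvement concerns the ratio $\beta$, and we do not claim a better worst-case linear rate.

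## V. Comparison of the Factors

The table gives the exponent of $n$ in the factor when $n^s$ entries are observed on average. Logarithms are ignored, and the last column is conditional on Assumption 1.

| $N$ | $s$ | Factor of [4], [5] | Corollary 1 | Lower bound |
|---|---|---|---|---|
| 3 | $\le3/2$ | $1/2$ | $0$ | $0$ |
| 3 | $[3/2,\,2]$ | $1/2$ | $s/2-3/4$ | $s/2-3/4$ |
| 3 | $[2,\,3]$ | $1/2$ | $(s-1)/4$ | $1/4$ |
| 4 | $\le2$ | $1$ | $0$ | $0$ |
| 4 | $[2,\,3]$ | $1$ | $2(s-2)/3$ | $(s-2)/2$ |
| 4 | $[3,\,4]$ | $1$ | $(s-1)/3$ | $1/2$ |

In general $\Delta\le\max\{1,\sqrt{pn^{N-1}}\}$, so the exponent in Corollary 1 is strictly below $(N-2)/2$ for every $s<N$. In the second row the upper and lower exponents agree. By Theorems 2 and 3, every remaining gap is a question about the dense problem (2) alone.

## VI. Conclusion

Random sampling makes the selection step of HoMP easier, even when the values on the sample are adversarial. Up to logarithms, the step reduces to coarse dense selection at an explicit resolution with an added term $\eta$, and coarse selection reduces back to it. Under the stated hypotheses, this locates the threshold for polylogarithmic factors in every order. It also determines the optimal exponent for third-order tensors with at most $n^2$ samples. The algorithm runs in polynomial time, but it has not been tested numerically, and a fast implementation remains open.
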